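# A Short Proof of the Space Bound for Frequency Moments of Sub-Sampled Streams

Claude

*Autonomous unpublished manuscript*

**Abstract** McGregor, Pavan, Tirthapura and Woodruff showed that the $k$th frequency moment of a stream over $m$ items can be estimated in space $\tilde O(p^{-1}m^{1-2/k})$ by an observer who sees each element only with probability $p$. Their proof recovers the moments one after another from collision counts, which it estimates with the Indyk–Woodruff level-set algorithm. We give a short, self-contained proof. A single nonnegative function of an item's sampled frequency is an unbiased estimate of the $k$th power of its true frequency, and the $k$th root of this function is Lipschitz. As a result, one CountSketch and one order statistic suffice.

**Keywords** data streams, frequency moments, Bernoulli sampling, precision sampling

## 1 Introduction

A monitor on a fast network link often receives only a random sample of the packets, and has too little memory to store even the sample. It must then correct for two kinds of error, one from sampling and one from sketching. For frequency moments, rescaling the moment of the sample does not work. If all elements are distinct, sampling at rate $p$ shrinks the $k$th moment by a factor of about $p$, while if all are equal the factor is about $p^k$.

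McGregor, Pavan, Tirthapura and Woodruff [14] proved that the moments can still be estimated, with $1/p$ times the space needed for an unsampled stream. This paper gives a simpler proof of their theorem.

### 1.1 Problem Setting

The *original stream* $P$ is a sequence of $n$ elements of $[m]=\{1,\dots,m\}$. Keeping each element independently with probability $p$ produces the *sampled stream* $L$. The algorithm knows $m$ and $p$ and reads $L$ once. It must approximate $F_k(P)=\sum_i f_i^k$, where $f_i$ is the number of occurrences of $i$ in $P$.

### 1.2 Our Results

We prove the main theorem of [14], their Theorem 1: for every integer $k\ge2$, if $p=\tilde\Omega(\min(m,n)^{-1/k})$, then space $\tilde O(p^{-1}m^{1-2/k})$ suffices for a $(1+\varepsilon,\delta)$-estimator of $F_k(P)$.

The proof in [14] writes $F_\ell$ as a signed combination of an $\ell$-wise collision count and the lower moments. It proceeds by induction on $\ell$, with a schedule of accuracies to absorb the cancellation. Each of the $k-1$ collision counts is estimated through the level-set theorem of Indyk and Woodruff [13], with separate arguments for small and large counts. We replace all of this with three observations. Let $g_i$ be the frequency of $i$ in $L$.

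1. **One nonnegative sum.** There is a function $h\ge0$ with $\mathbb E[h(g_i)]=f_i^k$, and $\sum_i h(g_i)$ is concentrated around $F_k(P)$. This removes the induction and the cancellation.
2. **One order statistic.** After a random rescaling of the terms, this sum is close to the $r$th largest of a list of scores. This removes the level sets.
3. **One Lipschitz bound.** The function $h^{1/k}$ is $(k/p)$-Lipschitz on the nonnegative integers, so the error of a CountSketch barely moves the order statistic. This removes the case analysis.

We assume only standard inequalities and the existence of pairwise independent hash functions. In particular, we use no algorithm for $F_k$ as a subroutine, and we prove the CountSketch guarantee that we need.

### 1.3 Related Work

Alon, Matias and Szegedy [2] began the study of frequency moments in small space, and Indyk and Woodruff [13] obtained the bound $\tilde O(m^{1-2/k})$ for $p=1$. Rusu and Dobra [15] considered $F_2$ on sampled streams, and Crouch et al. [10] studied related trade-offs for i.i.d. samples. The proof in [14] is the only earlier proof of the general theorem that we know. We keep one of its steps: the inequality $\mathbb E[F_2(L)]\le pF_2(P)$, followed by Hölder's inequality, is what produces the space bound.

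The function $h$ is a Horvitz–Thompson estimator [12]. Its counterpart under Poisson sampling is the falling-factorial estimator analyzed by Acharya et al. [1], and our variance bound is the binomial analogue of their Lemma 2.

Scaling coordinate $i$ by $u_i^{-1/k}$, for a uniform $u_i$, and then sketching is the precision sampling method of Andoni, Krauthgamer and Onak [4]. That method and its variants with exponential variables [3, 16] give simple algorithms for $p=1$. The use of an order statistic of scaled weights comes from priority sampling [11], which Cohen, Pagh and Woodruff [9] combine with CountSketch to estimate functions of frequencies. We analyze the order statistic in the way Bar-Yossef et al. [6] do for distinct elements.

Where [4] draws several uniform variables per coordinate and normalizes by a separately estimated norm, we use the progression $u_i,u_i+1,u_i+2,\dots$, in the manner of divisor methods of apportionment [5], and need no normalization. Our main contribution is to observe that the Lipschitz bound lets these techniques be applied directly to the unbiased estimator.

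## 2 Notation and Preliminaries

Fix an integer $k\ge2$ and $\varepsilon,\delta\in(0,1)$. The sampled frequencies $g_i\sim\mathrm{Bin}(f_i,p)$ are independent, and $\mathbf g=(g_1,\dots,g_m)$. We write
$$F_k=F_k(P),\qquad \lambda=F_k^{1/k}.$$
Then $\lambda\ge f_i$ for all $i$. Also $\lambda\ge n^{1/k}$, because $f_i^k\ge f_i$.

As in [14], $k$ is a constant, and $\tilde O$ and $\tilde\Omega$ hide factors polynomial in $1/\varepsilon$, $1/\delta$, $\log m$ and $\log n$. The parameter $p$ is held in one word of $O(\log(mn))$ bits.

**Definition 1** A random variable is a *$(1+\varepsilon,\delta)$-estimator* for $X>0$ if it lies between $X/(1+\varepsilon)$ and $(1+\varepsilon)X$ with probability at least $1-\delta$.

A *CountSketch* [8] of $\mathbf x\in\mathbb Z^m$ consists of $d$ independent rows of $B$ counters, with $d$ odd. Each row draws two pairwise independent uniform hash functions $b:[m]\to[B]$ and $\sigma:[m]\to\{-1,1\}$, independently of each other. Its counter number $c$ holds $\sum_{j:\,b(j)=c}\sigma(j)x_j$, which is easily maintained as $\mathbf x$ is incremented. The row estimates $x_i$ by $\sigma(i)$ times counter $b(i)$. Let $\hat x_i$ be the median of the $d$ row estimates.

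**Lemma 1 ([8])** *With probability at least $1-me^{-d/8}$, every $i$ satisfies $|\hat x_i-x_i|\le2\|\mathbf x\|_2/\sqrt B$.*

*Proof* The error of one row is $\sum_{j\ne i}\sigma(i)\sigma(j)x_j\mathbf 1[b(j)=b(i)]$. The cross terms of its square have mean zero, so its second moment is at most $\|\mathbf x\|_2^2/B$. The row therefore violates the stated bound with probability at most $1/4$. By Hoeffding's inequality, half or more of the rows violate it with probability at most $e^{-d/8}$. Take a union bound over $i$. □

## 3 Frequency Moments

This section proves the following theorem. Since $n^{-1/k}\le\min(m,n)^{-1/k}$, it contains Theorem 1 of [14].

**Theorem 1** *Suppose that $p\ge513\,k^4\varepsilon^{-2}\delta^{-1}n^{-1/k}$. Then a $(1+\varepsilon,\delta)$-estimator for $F_k(P)$ can be computed in one pass over $L$ with $\tilde O(p^{-1}m^{1-2/k})$ bits of space.*

The number $f_i^k$ counts the $k$-tuples of occurrences of $i$, with repetition allowed. A tuple with $j$ distinct entries survives sampling with probability $p^j$, so we give each surviving tuple the weight $p^{-j}$.

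**Definition 2** For a tuple $t$, let $\bar t$ be its set of entries. For integers $v\ge0$ define
$$h(v)=\sum_{t\in[v]^k}p^{-|\bar t|},\qquad\text{and let}\qquad H=\sum_{i=1}^m h(g_i).$$

To evaluate $h$, group the tuples by $|\bar t|$. This gives $h(v)=\sum_{j=1}^k S(k,j)\,v(v-1)\cdots(v-j+1)\,p^{-j}$, where $S(k,j)$ is the number of partitions of $[k]$ into $j$ blocks.

**Lemma 2** *We have $\mathbb E[H]=F_k$. If $p\lambda\ge k^2$, then $\mathbb V[H]\le 2k^2F_k^2/(p\lambda)$.*

*Proof* Let $A$ be the set of the $f_i$ positions at which $i$ occurs in $P$. For $t\in A^k$, let $Y_t=p^{-|\bar t|}$ if every position in $\bar t$ is sampled, and $Y_t=0$ otherwise. Then
$$h(g_i)=\sum_{t\in A^k}Y_t,\qquad \mathbb E[Y_t]=1,\qquad \mathbb E[Y_sY_t]=p^{-|\bar s\cap\bar t|}.$$
In particular $\mathbb E[h(g_i)]=f_i^k$, which gives the mean.

Fix $s\in A^k$. At least $|\bar s\cap\bar t|$ coordinates of $t$ lie in $\bar s$, so
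$$\sum_{t\in A^k}\mathbb E[Y_sY_t]\le\sum_{t\in A^k}\prod_{\ell=1}^kp^{-\mathbf 1[t_\ell\in\bar s]}=\Big(\sum_{a\in A}p^{-\mathbf 1[a\in\bar s]}\Big)^k\le(f_i+k/p)^k.$$
Summing over $s$ and using $f_i\le\lambda$,
$$\mathbb V[h(g_i)]\le f_i^k\big((f_i+k/p)^k-f_i^k\big)\le f_i^k\big((\lambda+k/p)^k-\lambda^k\big)\le f_i^kF_k\big(e^{k^2/(p\lambda)}-1\big).$$
The $g_i$ are independent, so these variances add. Finally, $e^y-1\le2y$ for $y\in[0,1]$. □

**Lemma 3** *For all integers $v,v'\ge0$, we have $|h(v)^{1/k}-h(v')^{1/k}|\le(k/p)\,|v-v'|$.*

*Proof* There are $v^k$ tuples, each of weight at most $p^{-k}$. At least $\max(v-k+1,0)^k$ of them have distinct entries, and so have weight exactly $p^{-k}$. Hence
$$v-(k-1)\le p\,h(v)^{1/k}\le v.$$
For integers $v\neq v'$ this gives $p\,|h(v)^{1/k}-h(v')^{1/k}|\le|v-v'|+k-1\le k|v-v'|$. □

It remains to estimate $H$ in small space. The idea is as follows. If $u$ is uniform in $(0,1]$, the expected number of terms of $u,u+1,u+2,\dots$ that are at most $z\ge0$ is exactly $z$. So among all the numbers $r\,h(g_i)/(u_i+j)$, we expect $\sum_i r\,h(g_i)/H=r$ to be at least $H$, and the $r$th largest should be close to $H$. Items with small $u_i$ must be measured more accurately than the others, so we give them more weight in the sketch.

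### 3.1 The Algorithm

Set
$$\eta=\frac{\varepsilon}{8k},\qquad r=\Big\lceil\frac{8}{\eta^2\delta}\Big\rceil.$$
The hypothesis of Theorem 1 implies $p\lambda\ge k^2r$. Let $M$ be the least power of two greater than $m$. Let $d$ be the least odd integer with $d\ge8\ln(4m/\delta)$, and let $B$ be the least power of two with
$$B\ge32\,k^2r^{1+2/k}(1+\ln M)\,p^{-1}m^{1-2/k}.$$

Let $u_1,\dots,u_m$ be pairwise independent and uniform on $\{1/M,2/M,\dots,1\}$, given by one hash function. The sample, the $u_i$, and the hash functions of the sketch are drawn independently of one another. For a vector $\mathbf v$ of nonnegative integers, let $T(\mathbf v)$ be the $r$th largest, counting multiplicity, of the *scores*
$$\frac{r\,h(v_i)}{u_i+j},\qquad i\in[m],\quad j=0,1,2,\dots$$
Scores are nonincreasing in $j$, so only those with $j<r$ are needed to compute $T(\mathbf v)$.

> **Algorithm 1:** $F_k(P)$
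>
> 1. Let $w_i=\lceil u_i^{-1/k}\rceil$. Maintain a $d\times B$ CountSketch of the vector $\mathbf x$ with $x_i=w_ig_i$, by adding $w_i$ to coordinate $i$ whenever $i$ appears in $L$.
> 2. At the end of the stream, let $\hat g_i$ be a nonnegative integer nearest to $\hat x_i/w_i$.
> 3. Return $T(\hat{\mathbf g})$.

Steps 2 and 3 are carried out for one $i$ at a time, keeping only the $r$ largest scores so far. The algorithm thus stores $dB$ integer counters of absolute value at most $nM$, together with $2d+1$ hash functions and $r$ rational scores. Each of these takes $\tilde O(1)$ bits, so the space is $\tilde O(p^{-1}m^{1-2/k})$.

The analysis has one event for each source of randomness. We prove the next lemma in Section 3.2.

**Lemma 4** *Let $\Delta=\eta p\lambda/(2kr^{1/k})$. With probability at least $1-\delta$, the following events all hold:*
$$\begin{aligned}
\mathscr E_1&:\quad(1-\eta)F_k\le H\le(1+\eta)F_k,\\
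\mathscr E_2&:\quad(1-\eta)T(\mathbf g)\le H\le(1+\eta)T(\mathbf g),\\
\mathscr E_3&:\quad|\hat x_i-x_i|\le\Delta\ \text{ for all }i\in[m].
\end{aligned}$$

Theorem 1 follows from Lemma 4 and the next lemma, which is deterministic.

**Lemma 5** *If $\mathscr E_1$, $\mathscr E_2$ and $\mathscr E_3$ hold, then $F_k/(1+\varepsilon)\le T(\hat{\mathbf g})\le(1+\varepsilon)F_k$.*

*Proof* By $\mathscr E_1$ and $\mathscr E_2$, the ratio $T(\mathbf g)/F_k$ lies in $[1-3\eta,1+3\eta]$. Hence so does its $k$th root, $T(\mathbf g)^{1/k}/\lambda$.

By $\mathscr E_3$, the nonnegative integer $g_i$ is within $\Delta/w_i$ of $\hat x_i/w_i$, and $\hat g_i$ is at least as close. Therefore
$$|\hat g_i-g_i|\le2\Delta/w_i.\tag{1}$$
By Lemma 3, replacing $\mathbf g$ by $\hat{\mathbf g}$ changes the $k$th root of each score by at most
$$\Big(\frac r{u_i}\Big)^{1/k}\cdot\frac kp\cdot\frac{2\Delta}{w_i}\le\eta\lambda.$$
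If every entry of a list moves by at most $\eta\lambda$, then so does its $r$th largest entry. Thus $T(\hat{\mathbf g})^{1/k}/\lambda$ is within $4\eta=\varepsilon/(2k)$ of $1$. Raising to the $k$th power,
$$\frac1{1+\varepsilon}\le1-\frac\varepsilon2\le\frac{T(\hat{\mathbf g})}{F_k}\le e^{\varepsilon/2}\le1+\varepsilon.$$
□

### 3.2 Proof of Lemma 4

We show that the three events fail with probability at most $\delta/4$, $\delta/4$ and $\delta/2$, respectively.

**The event $\mathscr E_1$.** By Lemma 2, Chebyshev's inequality and $p\lambda\ge k^2r$, the failure probability is at most
$$\frac{2k^2}{\eta^2p\lambda}\le\frac2{\eta^2r}\le\frac\delta4.$$

**The event $\mathscr E_2$.** Fix $L$. If $H=0$, every score is zero and the event holds. Otherwise, for $c>0$ let $N_c$ be the number of scores of $\mathbf g$ that are at least $H/c$. Then $cT(\mathbf g)\ge H$ if and only if $N_c\ge r$.

Put $z_i=c\,r\,h(g_i)/H$, so that $\sum_iz_i=cr$. The pair $(i,j)$ is counted by $N_c$ exactly when $u_i+j\le z_i$. Since $0<u_i\le1$,
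$$N_c=\sum_{i=1}^m\Big(\lfloor z_i\rfloor+\mathbf 1\big[u_i\le z_i-\lfloor z_i\rfloor\big]\Big).$$
The indicators are pairwise independent, and $y-1/M\le\Pr[u_i\le y]\le y$ for $y\in[0,1]$. As $M>m$, it follows that
$$cr-1\le\mathbb E[N_c]\le cr,\qquad\mathbb V[N_c]\le cr.$$
If $\mathscr E_2$ fails, then $N_{1-\eta}\ge r$ or $N_{1+\eta}\le r-1$. Each of these is a deviation of at least $\eta r$ from the mean. By Chebyshev's inequality, the failure probability is at most
$$\frac{(1-\eta)r+(1+\eta)r}{(\eta r)^2}=\frac2{\eta^2r}\le\frac\delta4.$$

**The event $\mathscr E_3$.** Since $k\ge2$, we have $w_i^2\le4/u_i$, and so $\mathbb E[w_i^2]\le4\sum_{a=1}^M1/a\le4(1+\ln M)$. Since $g_i\le f_i$, we have $\mathbb E[g_i^2]\le f_i\,\mathbb E[g_i]=pf_i^2$. By independence and Hölder's inequality,
$$\mathbb E\|\mathbf x\|_2^2\le4(1+\ln M)\,p\sum_if_i^2\le4(1+\ln M)\,p\,m^{1-2/k}\lambda^2.$$
By Markov's inequality, $\|\mathbf x\|_2^2$ is at most $4/\delta$ times this bound, except with probability $\delta/4$. In that case the choices of $B$ and $r$ give
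$$\frac{4\|\mathbf x\|_2^2}{B}\le\frac{2p^2\lambda^2}{\delta k^2r^{1+2/k}}\le\frac{\eta^2p^2\lambda^2}{4k^2r^{2/k}}=\Delta^2.$$
For each such $\mathbf x$, Lemma 1 shows that $\mathscr E_3$ fails with probability at most $me^{-d/8}\le\delta/4$.

This proves Lemma 4, and with it Theorem 1. □

## 4 Conclusion

We obtained the space bound of [14] from one unbiased estimator, one sketch and one order statistic. We close with two remarks on the scope of the result. Neither is used above.

**Running time.** It is also noted in [14] that updates take $\tilde O(1)$ time and that the answer can be reported in time nearly linear in the space. Algorithm 1 has this update time, but it ends with a scan of $[m]$. The scan can be avoided. Whenever $i$ arrives, update the sketch, decode $\hat g_i$, and offer its first $r$ scores to a list. The list retains the $r$ best pairs $(i,j)$, each with the largest score offered for it. Since $h$ is increasing, the final list determines $T(\hat{\mathbf g})$, where $\hat g_i$ now denotes the largest value ever decoded for $i$, or $0$ if $i$ never arrives.

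Take $d\ge8\ln(4n/\delta)$, and take the union bound of Lemma 1 over the at most $n$ queries. Because $\|\mathbf x\|_2$ only grows, each decoded value is within $2\Delta/w_i$ of the count of $i$ at that moment, with the same overall failure probability as before. The largest of these counts is $g_i$, so (1) still holds. Both updating and reporting now take $\tilde O(1)$ time.

**Non-integer $k$.** Like the proof in [14], ours needs $k$ to be an integer. The statement is in fact false otherwise, by a moment-matching argument of the kind used for Rényi entropy in [1].

Let $k>2$ be a non-integer and $q=\lceil k\rceil$. Draw the $f_i$ independently from $\mathrm{Bin}(q,1/2)$, conditioned to be even in one experiment and odd in the other, and let $P$ be sorted. The two generating functions of $g_i$ differ by
$$2^{1-q}\sum_{j=0}^q(-1)^j\binom qj(1-p+pz)^j=2^{1-q}p^q(1-z)^q.$$
The two laws of $L$ are therefore within total variation distance $mp^q$. This tends to $0$ for $p=m^{-1/k}\,\mathrm{polylog}(m)$, while $n/m\to q/2>1$ in probability.

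On the other hand, $F_k/m$ converges in probability to a different constant in each experiment. Up to sign, the gap is $2^{1-q}$ times the $q$th finite difference of $y^k$ at $0$. That difference equals the $q$th derivative at some point of $(0,q)$, and so is nonzero. Hence, for a small enough constant $\varepsilon$, no algorithm given only $L$, $m$ and $p$ yields a $(1+\varepsilon,1/3)$-estimator at this sampling rate.

For unsampled streams, the space needed to estimate sums of general functions of the frequencies is largely understood [7]. It would be interesting to have a similar classification for sampled streams.
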